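# A Compact Formulation with Five Binary Variables per Vertex for the Steiner Tree Problem with Revenues, Budget and Hop Constraints

Claude

*Autonomous unpublished manuscript*

The Steiner tree problem with revenues, budget and hop constraints asks for a rooted tree of maximum revenue whose cost is within a budget and whose depth is at most $h$. Without the hop limit, one binary variable per vertex is enough to model it. With the hop limit, known models use their integer variables to fix the arcs or the depths, which takes at least on the order of $n\log h$ binary variables on a dense graph with $n$ vertices. We give an exact formulation of size $O(n^2h)$ with only $5(n-1)$ binary variables, for every graph and every hop limit. These variables need not determine the arcs or the depths. Exactness follows from a theorem on packing arborescences of bounded depth. The linear order is optimal: for complete graphs and $2\le h\le n/2$, every polynomial-size mixed binary description of the convex hull of hop-constrained trees has $\Omega(n)$ binary variables. If general integer variables are allowed, $\Omega(n/\log\log n)$ are still needed.

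**Keywords:** network design; Steiner tree problem; hop constraints; budget; mixed integer formulations; arborescence packing

## 1. INTRODUCTION

Communication networks are often required to connect each user to a central site through few links. Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, root vertex 1, edge costs $c_e$ and vertex revenues $r_v$. For $1\le h\le n-1$, an *$h$-tree* is a subtree of $G$ that contains the root and in which every vertex is at most $h$ edges from the root. The *Steiner Tree Problem with Revenues, Budget and Hop Constraints* (STPRBH) is to find an $h$-tree of maximum revenue among those of cost at most $b$.

Costa, Cordeau and Laporte [7] introduced the STPRBH and compared several models for it. They found that the hop limit makes the problem much harder, and that their hop-indexed model deteriorates as $h$ grows. They also pointed out that, without a hop limit, integrality is needed only on the vertex variables, since what remains is a spanning tree problem. With a hop limit, all their models impose integrality on the edges or arcs. We ask how many discrete decisions a hop limit really adds.

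To make this precise, let $P_h(G)$ be the convex hull of the incidence vectors $(x,y)\in\{0,1\}^E\times\{0,1\}^V$ of the $h$-trees. A *formulation* of $P_h(G)$ is a system of linear equations and inequalities in $(x,y)$, further continuous variables, and integer variables $z_1,\dots,z_k$, such that

- the incidence vector of every $h$-tree extends to a solution, and
- every solution has $(x,y)\in P_h(G)$.

This is the notion used in [6]. Integrality of an original variable can be imposed by equating it to some $z_j$. A formulation does not involve $c$, $r$ or $b$; the objective and the budget constraint are added to it.

Hop-constrained trees have been modeled with potentials [10], hop-indexed arcs [11], layered graphs [12], layered vertex variables [22] and partial orderings [14]. In each case the integer variables determine the arcs or the depths. Once the depths are known, every vertex can choose its parent independently. Writing the depths in binary, by a standard device [23], therefore gives a compact formulation with $O(n\log h)$ binary variables. We know of no better bound for general graphs. Our main result removes the dependence on $h$.

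**Theorem 1.** *For every graph $G$ and every $h$, the polytope $P_h(G)$ has an explicit formulation with $O(n^2h)$ variables and constraints, whose only integer variables are $5(n-1)$ binary variables. With the revenue objective and the budget constraint added, its optimal value is that of the STPRBH. An optimal tree can be computed in polynomial time from any rational optimal solution.*

Thus a hop limit changes the number of binary variables by at most a constant factor. Setting $y=1$ gives the same bound for hop-constrained spanning trees. Spanning trees without a hop limit have a compact formulation with no integer variables [17]. With a hop limit, linearly many binary variables become necessary.

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. Let $n$ be sufficiently large, $2\le h\le n/2$, and $n\le m\le 2^{\gamma n^{1/3}}$. Every formulation of $P_h(K_n)$, or of its face $y=1$, with at most $m$ inequalities has at least $\gamma n/\log\log m$ integer variables. If these variables are all binary, there are at least $\gamma n$ of them.*

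The idea behind Theorem 1 is that each vertex discloses only the last few binary digits of its height in the tree, a constant number on average. The remaining linear program may place a vertex fractionally at many heights. We prove that its solutions nevertheless decompose into $h$-trees, with no loss in cost or depth. The proof removes vertices and reinserts them one at a time, following the splitting-off method of Bang-Jensen, Frank and Jackson [2] and Post and Swamy [18]. The packings in those articles carry no depth guarantee. The new ingredient is an arithmetic condition on the disclosed digits that preserves the hop limit at every reinsertion.

Lower bounds on the number of integer variables were initiated by Hildebrand, Weismantel and Zenklusen [13]. Cevallos, Weltge and Zenklusen [6] reduced them to lower bounds for approximate linear formulations. Schade, Sinha and Weltge [21] obtained $\Omega(n/\log^2 n)$ for stable set and knapsack in this way. A recent preprint [25] reports exponential lower bounds for linear formulations, and such bounds on sparse graphs offer another route to the binary case of Theorem 2. Our proof follows the scheme of [6], with a rounding lemma that loses less than the flatness argument used there.

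Section 2 presents the formulation and proves its validity. Section 3 discusses its use in branch-and-cut and the recovery of a tree. Section 4 proves Theorem 2, and Section 5 concludes. Logarithms are to base 2.

## 2. FORMULATION

Let $A$ contain both orientations of each edge, except those entering the root. We orient $h$-trees away from the root. As in the Garcia-Gouveia model [7, 11], each arc $(u,v)$ has copies $x^p_{uv}$ for $p=1,\dots,h$. We call $p$ the *level* and count it from the leaves, so that levels decrease along a path leaving the root.

### 2.1. Signatures

For an integer $s\ge1$, let $\rho(s)=\lfloor\log s\rfloor$. Every vertex $v\ne1$ will receive a *signature* $\sigma_v\in\{0,\dots,h\}$, where 0 means that $v$ is not in the tree. We always set $\sigma_1=h+1$.

A level $p$ *fits* a signature $s\ge1$ if

- $p=s$, or
- $p>s$, $\ p\equiv s \pmod{2^{\rho(s)}}$, and $s$ is not a power of two.

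Here 1 counts as a power of two, and no level fits 0. For example, the levels fitting 3 are $3,5,7,\dots$, and those fitting 6 are $6,10,14,\dots$.

**Lemma 1.** *Let $i\ge0$. If $p$ fits $s$, $s<2^{i+1}$ and $p>2^i$, then $2^i$ does not divide $p$.*

**Proof.** We have $\rho(s)\le i$. If $2^i$ divides $p$, then $2^{\rho(s)}$ divides $s$, so $s=2^{\rho(s)}$. This forces $p=s\le2^i$. ■

Signatures are stored with a variant of the Elias code [9]. Let $\kappa(0)=00$ and $\kappa(1)=01$. For $s\ge2$, the word $\kappa(s)$ consists of $\rho(s)$ ones, a zero, and the last $\rho(s)$ binary digits of $s$. Its length is $|\kappa(s)|=2\rho(s)+1$. No word is a prefix of another. Write $\kappa(s)_a$ for the $a$th digit of $\kappa(s)$, with value 0 unless $1\le a\le|\kappa(s)|$.

### 2.2. Signature Formulation

Let $K=5(n-1)$. The binary variables $z_1,\dots,z_K$ hold the string $\kappa(\sigma_2)\cdots\kappa(\sigma_n)$, padded with zeros. The continuous variable $\lambda_{vst}$ indicates that $v$ has signature $s$ and that $t$ digits precede its word. It is defined for $2\le v\le n$, $0\le s\le h$ and $0\le t\le K-|\kappa(s)|$. Variables with indices out of range are zero. We use the abbreviations

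$$f_v^p=\sum_{u\mid(u,v)\in A}x^p_{uv},\qquad w_{vs}=\sum_t\lambda_{vst}.$$

**Signature formulation**

$$\text{Maximize }\sum_{v\in V}r_vy_v \tag{1}$$

subject to

$$\sum_{e\in E}c_ex_e\le b, \tag{2}$$

$$x_e=\sum_{p=1}^h\left(x^p_{uv}+x^p_{vu}\right),\qquad e=\{u,v\}\in E, \tag{3}$$

$$y_1=1,\qquad y_v=\sum_{p=1}^hf_v^p=1-w_{v0},\qquad v\ne1, \tag{4}$$

$$f_v^p\le\sum_{s\mid p\text{ fits }s}w_{vs},\qquad v\ne1,\ 1\le p\le h, \tag{5}$$

$$\sum_{v\mid(u,v)\in A}x^p_{uv}\le f_u^{p+1}+n\sum_{s>p}w_{us},\qquad u\ne1,\ 1\le p\le h, \tag{6}$$

$$\sum_s\lambda_{2s0}=1,\qquad \sum_s\lambda_{2st}=0,\qquad 1\le t\le K, \tag{7}$$

$$\sum_s\lambda_{v+1,s,t}=\sum_s\lambda_{v,s,t-|\kappa(s)|},\qquad 2\le v<n,\ 0\le t\le K, \tag{8}$$

$$z_j=\sum_{v,s,t}\kappa(s)_{j-t}\,\lambda_{vst},\qquad 1\le j\le K, \tag{9}$$

$$x^p_{uv}\ge0,\qquad\lambda_{vst}\ge0,\qquad z\in\{0,1\}^K. \tag{10}$$

The model has $O(n^2h)$ variables and constraints. Constraints (4) and (5) give each selected vertex one unit of incoming arcs, at levels that fit its signature. By (6), a vertex may have any number of children at levels below its signature. At any other level it can only pass on what it receives one level higher. Constraints (7)–(9) decode the string $z$.

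**Proposition 1.** *In every solution of (7)–(10), there is a signature vector $\sigma$ such that $w_{vs}=1$ for $s=\sigma_v$ and $w_{vs}=0$ otherwise. Every $\sigma$ with $\sum_{v\neq1}|\kappa(\sigma_v)|\le K$ arises in this way.*

**Proof.** Regard $\lambda_{vst}$ as the flow on an arc from node $(v,t)$ to node $(v+1,t+|\kappa(s)|)$. By (7) and (8), $\lambda$ is a unit flow from $(2,0)$ to the nodes $(n+1,t)$ in an acyclic network. It is therefore a convex combination of paths. These paths correspond to the signature vectors whose words have total length at most $K$.

By (9), $z$ is the same convex combination of the padded strings of the paths. Since $z$ is binary, all these strings equal $z$. The code is prefix-free, so only one path occurs. Conversely, every path gives a solution. ■

Let $V(\sigma)=\{v:\sigma_v>0\}$. Once $\sigma$ is fixed, $y$ is the incidence vector of $V(\sigma)$. Constraint (6) is then redundant for $p<\sigma_u$. The variables $x^p_{uv}\ge0$ thus range over the polytope $Q(\sigma)$ defined by

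$$\sum_pf_v^p=1,\qquad v\in V(\sigma)\setminus\{1\}, \tag{11}$$

$$f_v^p=0,\qquad v\ne1,\ p\text{ does not fit }\sigma_v, \tag{12}$$

$$\sum_{v\mid(u,v)\in A}x^p_{uv}\le f_u^{p+1},\qquad u\ne1,\ p\ge\sigma_u. \tag{13}$$

By (12) and (13), every arc with a positive value has both ends in $V(\sigma)$.

### 2.3. Every Tree Has a Short Signature Vector

**Proposition 2.** *The incidence vector of every $h$-tree $T$ extends to a solution of (3)–(10).*

**Proof.** For a vertex $v\ne1$ of $T$, let $\eta_v\in\{1,\dots,h\}$ be the number of vertices on a longest directed path of $T$ starting at $v$. If $\eta_v\ge2$, choose one child $v'$ with $\eta_{v'}=\eta_v-1$ and call it *principal*. All other non-root vertices of $T$ are *secondary*.

The arcs entering principal vertices partition $V(T)\setminus\{1\}$ into paths. This is the usual long-path decomposition [4]. A path with $\ell$ vertices starts at a secondary vertex, and the values of $\eta$ along it are $\ell,\ell-1,\dots,1$.

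Let $\nu(p)$ be the exponent of 2 in $p$. Let $\beta_v$ be the largest value of $1+\rho(\eta_{v'})$ over the secondary children $v'$ of $v$, or 0 if there are none. Define

$$i_v=\min\bigl\{\rho(\eta_v),\ \max\{1+\nu(\eta_v),\beta_v\}\bigr\},\qquad \sigma_v=2^{i_v}+(\eta_v\bmod2^{i_v}),$$

and put $\sigma_v=0$ outside $T$. For instance, if $T$ is a path, the values $\eta=1,\dots,12$ receive the signatures $1,2,3,4,3,6,3,8,3,6,3,12$.

We claim that $\eta_v$ fits $\sigma_v$, and that $\eta_{v'}<\sigma_v$ for every secondary child $v'$ of $v$. If $i_v=\rho(\eta_v)$, then $\sigma_v=\eta_v$ and both statements hold. Otherwise $\sigma_v<\eta_v$, $i_v>\nu(\eta_v)$ and $i_v\ge\beta_v$. The second inequality shows that $\sigma_v$ is not a power of two, so $\eta_v$ fits it. The third gives $\eta_{v'}<2^{\beta_v}\le\sigma_v$.

Set $x^{\eta_v}_{uv}=1$ for each arc $(u,v)$ of $T$, and set all other level variables to zero. Then (11) and (12) hold. Only the principal child of $u$ can contribute to the left-hand side of (13), and it does so at $p=\eta_u-1$. Hence this point lies in $Q(\sigma)$.

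It remains to bound the length of the string. We have

$$i_v\le\min\{\rho(\eta_v),1+\nu(\eta_v)\}+\beta_v.$$

Charge the first term to the path containing $v$. If $\beta_v>0$, charge the second term to the path of a secondary child attaining $\beta_v$. The first term equals $1+\nu(\eta_v)$, except that it is one less when $\eta_v$ is a power of two. There are $1+\rho(\ell)$ powers of two in $\{1,\dots,\ell\}$. A path with $\ell$ vertices is therefore charged at most

$$\sum_{p=1}^{\ell}\bigl(1+\nu(p)\bigr)-\bigl(1+\rho(\ell)\bigr)+\bigl(1+\rho(\ell)\bigr)=\ell+\sum_{j\ge1}\lfloor\ell/2^j\rfloor\le2\ell-1.$$

Suppose that $T$ has $\tau$ non-root vertices forming $q$ paths. Then $\sum_vi_v\le2\tau-q$. The word of $v$ has length $2i_v+1$, except at the $q$ vertices with $\eta_v=1$, where it has one more digit. The total length is at most

$$2(2\tau-q)+\tau+q+2(n-1-\tau)\le5(n-1).$$

Proposition 1 completes the proof. ■

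### 2.4. Every Solution Decomposes into Trees

The restriction (12) is essential for the converse. Take $h=2$ and three vertices, each receiving $1/2$ from the root at level 2 and $1/2$ from its predecessor on a directed triangle at level 1. This point satisfies (11) and (13) with all three signatures equal to 1. Its root arcs sum to $3/2$, whereas every spanning 2-tree on these arcs has at least two root arcs.

Fix $\sigma$ and a rational point of $Q(\sigma)$, and let $D$ be a common denominator of its coordinates. Form a multigraph on $V(\sigma)$ with $Dx^p_{uv}$ copies of $(u,v)$ at level $p$. Every non-root vertex has indegree $D$, and the level of every arc fits the signature of its head.

To each arc that leaves a vertex $u$ at a level $p\ge\sigma_u$, assign a *predecessor*: an arc entering $u$ at level $p+1$. By (13), this can be done so that distinct arcs have distinct predecessors. The other arcs, including all those leaving the root, have no predecessor. The assignment partitions the arcs into directed walks, called *strands*, along which the level decreases by one at each step.

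**Proposition 3.** *Take an arc entering a vertex $v$, and let $u_1,u_2,\dots$ be the vertices met when its strand is followed backward, starting with its tail $u_1$. Then the strand reaches a vertex $u_d$ such that*

$$\sigma_{u_d}\ge\sigma_v+d\qquad\text{and}\qquad\sigma_{u_j}<\sigma_v\quad\text{for }1\le j<d.$$

**Proof.** Let $p$ be the level of the arc and let $i=\rho(\sigma_v)$. Then $p\ge\sigma_v\ge2^i$ and $p\equiv\sigma_v\pmod{2^i}$. The arc of the strand leaving $u_j$ has level $p+j-1\ge2^i$. If $\sigma_{u_j}<2^i$, this arc has a predecessor. Since levels are bounded, there is a first index $d$ with $\sigma_{u_d}\ge2^i$. The second assertion holds for this $d$.

If the arc leaving $u_d$ has no predecessor, then $\sigma_{u_d}>p+d-1$, and the first assertion follows. This includes the case $u_d=1$.

Otherwise $p+j$ fits $\sigma_{u_j}$ for $j=1,\dots,d$. By Lemma 1, none of $p+1,\dots,p+d-1$ is divisible by $2^i$. The same is then true of $\sigma_v+1,\dots,\sigma_v+d-1$. Since $\sigma_v<2^{i+1}$, we obtain $\sigma_v+d\le2^{i+1}$. This settles the case $\sigma_{u_d}\ge2^{i+1}$.

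If $\sigma_{u_d}<2^{i+1}$, Lemma 1 also applies to $p+d$, so $\sigma_v+d<2^{i+1}$. The numbers $\sigma_{u_d}$ and $\sigma_v+d$ both lie in $[2^i,2^{i+1})$, and both are congruent to $p+d$ modulo $2^i$. They are therefore equal. ■

**Proposition 4.** *The arcs of the multigraph can be partitioned into $D$ arborescences rooted at 1 and spanning $V(\sigma)$, in each of which every vertex $v$ has depth at most $h+1-\sigma_v$.*

**Proof.** Order $V(\sigma)$ as $v_0=1,v_1,v_2,\dots$ by nonincreasing signature, and let $U_j=\{v_0,\dots,v_j\}$.

For each arc entering a vertex of $U_j$, follow its strand backward until a vertex of $U_j$ is met. This happens by Proposition 3, because the strand reaches a vertex of larger signature. We call the resulting walk a *$j$-segment*. We regard it as an arc between two vertices of $U_j$, whose length is its number of original arcs. Distinct $j$-segments are arc-disjoint, and exactly $D$ of them enter each non-root vertex of $U_j$.

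We prove by induction on $j$ that the $j$-segments can be partitioned into $D$ arborescences spanning $U_j$, in each of which every $v$ is at distance at most $h+1-\sigma_v$ from the root. For $j=0$, take $D$ copies of the one-vertex tree.

Let $j\ge1$ and $v=v_j$. Apply Proposition 3 to an arc entering $v$. The vertices $u_1,\dots,u_{d-1}$ lie outside $U_j$, and $u_d$ lies in $U_{j-1}$. Hence every $j$-segment $\alpha$ entering $v$ has its tail in $U_{j-1}$ and satisfies

$$\sigma_{\mathrm{tail}(\alpha)}\ge\sigma_v+|\alpha|. \tag{14}$$

It follows that a $(j-1)$-segment either avoids $v$ and is a $j$-segment, or is a concatenation $\alpha\alpha'$ of a $j$-segment entering $v$ and a $j$-segment leaving $v$. Every $j$-segment that does not enter $v$ arises exactly once in this way. Distinct concatenations have distinct first parts $\alpha$.

Consider an arborescence $F$ of the partition for $j-1$, and let $\delta(u)$ be the distance from the root to $u$ in $F$. Suppose first that $F$ contains segments through $v$, say $\alpha_1\alpha_1',\dots,\alpha_q\alpha_q'$. Number them so that $\delta(\mathrm{tail}(\alpha_a))+|\alpha_a|$ is smallest for $a=1$, and define $\delta(v)$ to be this value. Replace these segments by $\alpha_1,\alpha_1',\dots,\alpha_q'$.

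Every non-root vertex of $U_j$ now has one entering segment. Every segment from $u$ to $u'$ of length $\ell$ satisfies $\delta(u)+\ell\le\delta(u')$. The result is thus acyclic, hence an arborescence, and its distances are bounded by $\delta$. By (14) and the induction hypothesis,

$$\delta(v)\le h+1-\sigma_{\mathrm{tail}(\alpha_1)}+|\alpha_1|\le h+1-\sigma_v. \tag{15}$$

Each arborescence treated so far has taken a different segment entering $v$. There are $D$ such segments and $D$ arborescences. We can therefore give one unused segment to each remaining arborescence, attaching $v$ as a leaf. The computation (15) applies to these too. Every $j$-segment has now been used exactly once, which completes the induction.

When $U_j=V(\sigma)$, the segments are the original arcs. ■

**Proposition 5.** *Constraints (3)–(10) are a formulation of $P_h(G)$, and (1)–(10) has the same optimal value as the STPRBH.*

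**Proof.** By Proposition 2, every $h$-tree extends to a solution. Conversely, by Proposition 1, the level variables of any solution lie in some $Q(\sigma)$. The vertices of this polytope are rational, so Proposition 4 applies to each of them. Hence $(x,y)$ is a convex combination of $h$-trees, all with vertex set $V(\sigma)$. Each of these trees has revenue $\sum_vr_vy_v$. If (2) holds, at least one of them has cost at most $b$. ■

## 3. BRANCH-AND-CUT ALGORITHM

### 3.1. Branching and Valid Inequalities

It suffices to branch on $z$. The search tree then has depth at most $5(n-1)$, whatever the hop limit and the density of the graph. Each node requires a linear program of polynomial size.

Proposition 5 remains true after adding any constraints, possibly in new continuous variables, that every $h$-tree can satisfy. One may add the connectivity and path inequalities of [7], or the whole linear relaxation of the Garcia-Gouveia model. The bound at the root node is then at least as strong as that of the added model, and no further integer variables are needed.

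### 3.2. Recovering a Tree

The denominator $D$ may be exponentially large, so identical objects must be handled together.

To form the strands, choose a positive variable $x^p_{uv}$ of smallest level. Extend it backward through positive variables for as long as the current arc requires a predecessor; this is possible by (13). Record the walk, with the smallest value along it as its weight, and subtract this weight from its variables.

The subtraction preserves (13). If the right-hand side of a constraint decreases, then either its left-hand side decreases equally, or its left-hand side is zero by the choice of $p$. Each step makes a variable vanish. We thus obtain at most $h|A|$ kinds of strands, and at most $h^2|A|$ kinds of segments at any stage.

Now carry out the induction of Proposition 4 on a list of arborescences with multiplicities. All copies of an arborescence that passes through $v_j$ are modified in the same way. The other arborescences are matched to the unused segments by the northwest corner rule, which lengthens the list by at most $h^2|A|$. The final list has polynomial length, and all multiplicities are integers at most $D$. Its cheapest tree satisfies the budget and has the revenue of the given solution. Together with Proposition 5, this proves Theorem 1. ■

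## 4. LOWER BOUNDS

We use the following published results.

- **Sauer-Shelah** [20]. A subset of $\{0,1\}^s$ with more than $\sum_{i<r}\binom si$ elements projects onto all of $\{0,1\}^S$ for some set $S$ of $r$ coordinates. In particular, $2^{0.95s}$ elements give such a set with $|S|\ge s/3$.
- **Alon-Seymour-Thomas** [1]. An $r$-vertex graph with no $K_t$ minor has a set of at most $t^{3/2}r^{1/2}$ vertices whose removal leaves two parts, each of at most $2r/3$ vertices, with no edge between them.
- **Braun-Fiorini-Pokutta-Steurer** [5]. There is $\beta>0$ such that, for large $t$, the matrix with entries $1+(1-|I\cap J|)^2$, for $I,J\subseteq\{1,\dots,t\}$, has nonnegative rank at least $2^{\beta t}$.
- **Doignon** [8]. If every $2^k$ or fewer members of a finite family of convex sets in $\mathbb R^k$ share a point of a given translated lattice, then all members do.
- **Rogers-Shephard** [19]. A $d$-dimensional convex body $C$ satisfies $\operatorname{vol}(C-C)\le4^d\operatorname{vol}C$.

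### 4.1. Fixing the Integer Variables

With $k$ binary variables, a fraction $2^{-k}$ of any finite family of solutions share the same $z$. The next lemma is a substitute for general integer variables. It combines residue classes, as in [15], integer centerpoints [3] and Macbeath regions [16].

**Lemma 2.** *Let $\Omega$ be finite and nonempty, let $z:\Omega\to\mathbb Z^k$, and let $M\ge2$ be an integer. There is $z^*\in\mathbb Z^k$ such that*

$$z^*\in\left(1-\tfrac1M\right)z(\omega)+\tfrac1M\operatorname{conv}z(\Omega)$$

*for at least $(128M^2)^{-k}|\Omega|$ elements $\omega$.*

**Proof.** Choose a residue class $\Lambda$ of $\mathbb Z^k$ modulo $M$ for which $\Omega_1=z^{-1}(\Lambda)$ has at least $M^{-k}|\Omega|$ elements. Consider the sets $\operatorname{conv}z(S)$ with $S\subseteq\Omega_1$ and $|S|>(1-2^{-k})|\Omega_1|$. Any $2^k$ of them share a point of $z(\Omega_1)$. By Doignon's theorem, they all share a point $a\in\Lambda$. Consequently, if an affine function $\psi$ vanishes at $a$, then $\psi(z(\omega))\ge0$ for at least $2^{-k}|\Omega_1|$ elements of $\Omega_1$.

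Let $F$ be the face of $\operatorname{conv}z(\Omega_1)$ with $a$ in its relative interior. Add to $\psi$ a large multiple of an affine function that is zero on $F$ and negative on the other points of $z(\Omega_1)$. This shows that

$$\bigl|\{\omega\in\Omega_1:z(\omega)\in F,\ \psi(z(\omega))\ge0\}\bigr|\ge2^{-k}|\Omega_1|. \tag{16}$$

If $F=\{a\}$, take $z^*=a$. Otherwise let $d=\dim F$, and measure volumes in dimension $d$.

By the Brunn-Minkowski inequality, $\theta(p)=\operatorname{vol}(F\cap(2p-F))^{1/d}$ is concave on $F$. Hence there is an affine $\psi$ with $\psi(a)=0$ and $\theta(p)\le\theta(a)-\psi(p)$ on $F$. Define the $d$-dimensional bodies

$$C=\{p\in F:\psi(p)\ge0\},\qquad B=(F-a)\cap(a-F).$$

Fubini's theorem gives $\int_C\operatorname{vol}(C\cap(2p-C))\,dp=2^{-d}(\operatorname{vol}C)^2$. Since $\theta\le\theta(a)$ on $C$, it follows that

$$\operatorname{vol}B=\theta(a)^d\ge2^{-d}\operatorname{vol}C.$$

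Moreover $B\subseteq C-C$, because for each $u\in B$ one of $a+u$ and $a-u$ lies in $C$.

Take a maximal family of disjoint translates of $B/(4M)$ centered in $C$. They lie in $a+2(C-C)$, whose volume is at most $8^d\operatorname{vol}C\le16^d\operatorname{vol}B$. There are thus at most $(64M)^d$ of them. The translates of $B/(2M)$ with the same centers cover $C$. By (16), one of them contains $z(\omega)$ for at least $(128M^2)^{-k}|\Omega|$ elements $\omega\in\Omega_1$.

Fix one such element $\omega_0$ and put $z^*=z(\omega_0)+(a-z(\omega_0))/M$. This vector is integral. For each such $\omega$, we have $z(\omega_0)-z(\omega)\in B/M$ and

$$z^*=\left(1-\tfrac1M\right)z(\omega)+\tfrac1M\bigl[a+(M-1)(z(\omega_0)-z(\omega))\bigr].$$

The point in brackets lies in $a+B\subseteq F$. ■

### 4.2. A Face of the Tree Polytope

For a graph $H$ with $N$ vertices and $\xi\in\{0,1\}^N$, let $\chi(\xi)$ be the vector listing $\xi_a$ for every vertex $a$ and $\xi_a\xi_{a'}$ for every edge $aa'$.

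**Proposition 6.** *If $h\ge2$ and $h+3N+4|E(H)|\le n$, then $P_h(K_n)$ has a face, contained in $y=1$, with a coordinate projection onto $\operatorname{conv}\{\chi(\xi):\xi\in\{0,1\}^N\}$.*

**Proof.** Build a spanning subgraph of $K_n$ as follows.

- Take a path of $h-2$ edges from the root to a vertex $o$, and join a new vertex $o'$ to $o$.
- For each vertex $a$ of $H$, add two *facilities* $(a,0)$ and $(a,1)$, each adjacent to $o$ and $o'$. Add a *client* adjacent to these two facilities.
- For each edge $aa'$ of $H$ and each $(i,j)\in\{0,1\}^2$, add a client $(aa',i,j)$ adjacent to $(a,1-i)$, $(a',1-j)$ and $o'$.
- Join all remaining vertices to the root only.

Restrict to the face of spanning $h$-trees of this subgraph. Call a facility *open* if it is adjacent to $o$ in the tree. Every client has depth exactly $h$, so its parent is $o'$ or an open facility. In particular, at least one of $(a,0)$ and $(a,1)$ is open. Pass to the face on which exactly one is open for each $a$, and denote it by $(a,\xi_a)$.

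The client $(aa',\xi_a,\xi_{a'})$ must now be attached to $o'$. Pass to the face on which exactly one of the four clients of each edge is attached to $o'$. On this face, the variable of the edge from $o$ to $(a,1)$ equals $\xi_a$. The variable of the edge from $o'$ to $(aa',1,1)$ equals $\xi_a\xi_{a'}$.

Every $\xi$ occurs. Attach $o'$ and the facilities $(a,\xi_a)$ to $o$, and attach the other facilities to $o'$. Attach each client to an open facility if it has one, and to $o'$ otherwise. ■

### 4.3. Proof of Theorem 2

Put $t=\lceil2\log m/\beta\rceil$, $s=(7t)^3$ and $M=s^2$. For small $\gamma$ and large $n$, we have $s\le n/2406$.

There is a graph $H_0$ with $s$ vertices and at most $300s$ edges in which any two disjoint sets of at least $s/20$ vertices are joined by an edge. Indeed, draw $300s$ independent uniform ordered pairs of vertices and discard loops. The probability of failure is at most $3^s(1-1/200)^{300s}<1$.

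Every set $S$ of at least $s/3$ vertices of $H_0$ induces a graph with a $K_t$ minor. Otherwise it would have a separator of size at most $t^{3/2}s^{1/2}\le s/18$. Both remaining parts would then have at least $s/9-s/18>s/20$ vertices, with no edge between them.

Let $H$ consist of $\lfloor n/(2406s)\rfloor$ disjoint copies of $H_0$. Its number $N$ of vertices is at least $n/4812$, and $3N+4|E(H)|\le1203N\le n/2$. Add the equations of the face in Proposition 6 to the given formulation. For each $\xi\in\{0,1\}^N$, choose a solution projecting to $\chi(\xi)$, and let $z(\xi)$ be its integer part.

Apply Lemma 2, and form the resulting convex combinations of the chosen solutions. We obtain $z^*$ and a set $X$ of at least $(128M^2)^{-k}2^N$ vectors with the following property: for each $\xi\in X$, some solution with $z=z^*$ projects to within $1/M$ of $\chi(\xi)$ in every coordinate. If the integer variables are binary, the most frequent value of $z(\xi)$ gives such a set with $|X|\ge2^{N-k}$.

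We show that

$$|X|<2^{0.95N}. \tag{17}$$

This gives $k>N/20$ in the binary case and $k\log(128s^4)>N/20$ in general. Since $\log s=O(\log\log m)$, the theorem follows.

Suppose that (17) fails. Then the projection of $X$ to some copy of $H_0$ has at least $2^{0.95s}$ elements. By the Sauer-Shelah lemma, $X$ realizes all patterns on a set $S$ of at least $s/3$ vertices of this copy. Let $S_1,\dots,S_t\subseteq S$ be the branch sets of a $K_t$ minor. Choose a vertex $a_i\in S_i$ for each $i$, and an edge $a_{ij}a_{ji}$ between $S_i$ and $S_j$ for each $i<j$. Let $W$ be the union of spanning trees of the branch sets.

For $I\subseteq\{1,\dots,t\}$, let $\varphi_I$ be the affine function of the coordinates of $\chi$ given by

$$\varphi_I=1-\sum_{i\in I}\xi_{a_i}+2\sum_{i,j\in I,\ i<j}\xi_{a_{ij}}\xi_{a_{ji}}+t\sum_{aa'\in W}(\xi_a+\xi_{a'}-2\xi_a\xi_{a'}).$$

If $\xi$ is not constant on some branch set, the last term is at least $t$, so $\varphi_I\ge0$. If $\xi$ is 1 on the branch sets indexed by $J$ and 0 on the others, then $\varphi_I=(1-|I\cap J|)^2$. Thus $\varphi_I$ is nonnegative on every solution. The absolute values of its nonconstant coefficients sum to at most $t^2+4ts\le M$.

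Fix $z=z^*$. For each of the at most $301s$ coordinates of $\chi$ in this copy of $H_0$, introduce a new variable required to lie within $1/M$ of that coordinate. This defines a polyhedron $R$ with at most $m+602s$ inequalities. Evaluated at the new variables, $1+\varphi_I$ is nonnegative on $R$.

For each $J$, choose $\xi^J\in X$ equal to 1 on the branch sets indexed by $J$ and 0 on the others. Then $R$ has a point whose new variables equal the corresponding coordinates of $\chi(\xi^J)$. At this point,

$$1+\varphi_I=1+(1-|I\cap J|)^2.$$

By Farkas' lemma, each function $1+\varphi_I$ agrees on $R$ with a nonnegative combination of the inequality slacks and the constant 1. As in [24], the displayed matrix therefore has nonnegative rank at most

$$m+602s+1<m^2\le2^{\beta t}.$$

This contradicts the bound of [5] and proves (17). ■

## 5. CONCLUSIONS

The STPRBH has an exact polynomial-size model with $5(n-1)$ binary variables for every hop limit. A constant number of bits per vertex, on average, reduces it to a linear program from which a feasible tree can be extracted at no extra cost. For complete graphs and $2\le h\le n/2$, the least number of binary variables in a polynomial-size mixed binary formulation of $P_h$ is $\Theta(n)$.

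We have not tested the model computationally. It saves binary variables on dense graphs, but not on graphs as sparse as the benchmarks of [7]. Three questions remain open here: the best constant in Theorem 1, whether the factor $\log\log m$ can be removed from Theorem 2, and whether linearly many binary variables suffice when each vertex has its own hop limit.
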